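\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Connect-$k$ on Every Rectangular Board, for Large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Connect-$k$ is the poset positional game in which two players drop tokens into columns and race to align $k$ of them. We determine its outcome from the empty position on every finite rectangular board, provided that $k$ exceeds a constant depending only on the dimension.

In the plane, the game is a draw on every board when $k\geq 72$, and on every board of odd height when $k\geq 8$. With $d\geq 2$ horizontal dimensions and $k\geq 8\cdot 3^d$, the \emph{second} player wins if the height is even and at least two horizontal sides have length at least $k$, and the game is a draw otherwise. In particular, for $n\geq 72$, Tic-Tac-Toe with gravity on the $n\times n\times n$ cube is a second player win for even $n$ and a draw for odd $n$. We also solve the Maker-Breaker version on every planar board for all $k\geq 5$.
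\end{abstract}

\section{Introduction}

\subsection{General motivation}

\textbf{Alignment games.} Two facts shape the theory of Tic-Tac-Toe and its relatives~\cite{beck}. By strategy stealing, the second player never has a winning strategy. Moreover, long lines can be blocked: the pairing strategies of Hales and Jewett~\cite{hj} show that Tic-Tac-Toe on a large cube of fixed dimension is a draw, and $k$-in-a-row in the plane is a draw for $k\geq 8$~\cite{zetters}. These draws are proved in the \emph{Maker-Breaker} convention, where one player only wants a line and the other only wants to prevent it. They then carry over to the usual \emph{Maker-Maker} convention, where the first player to complete a line wins.

\textbf{Gravity.} In Connect-4, a cell can be claimed only after the cells below it. Allis~\cite{allis} and Allen~\cite{allen} showed that the first player wins on the $7\times 6$ board. Tromp~\cite{tromp} solved further sizes by computer, and all three outcomes occur among them. Allis also gave non-losing strategies for the second player on narrow boards of even height. Yamaguchi et al.~\cite{yama} proved that Connect-4 is a draw on infinite boards, where nobody runs out of waiting moves, and Steele and Larremore~\cite{misere} solved the mis\`ere version of Connect-$k$. Avadhanam and Jena~\cite{aj} introduced \emph{Connect-Tac-Toe}, which is Tic-Tac-Toe with gravity on a hypercube, and studied the existence of drawn final positions.

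Bagan et al.~\cite{popo} introduced \emph{poset positional games} as a common framework for such restrictions on the order of the moves. They observed that, in Maker-Breaker Connect-$k$ on a board of width at least $k$ and height at least $2$, Maker wins whenever she has the last move, however large $k$ is. They asked about the remaining boards.

Their observation shows that both classical facts lose their proofs under gravity. Zugzwang rules out strategy stealing, and one of the two players has no blocking strategy at all. It is natural to ask whether the facts themselves survive: is the Maker-Maker game a draw when the lines are long? To our knowledge, its outcome on all finite boards was not known for any $k\geq 4$. We prove that the answer is yes in the plane and no in every higher dimension.

\subsection{Framework}

The board is $[w_1]\times\dots\times[w_d]\times[h]$, and it is \emph{planar} if $d=1$. The elements of the \emph{base} $[w_1]\times\dots\times[w_d]$ are the \emph{columns}, and $(c,\ell)$ is the cell of column $c$ at \emph{level} $\ell$. The poset is the disjoint union of the columns, so a move claims the lowest free cell of a column. The winning sets are the \emph{lines}: the sets $\{x,x+e,\dots,x+(k-1)e\}$ of cells with $e\in\{-1,0,1\}^{d+1}\setminus\{0\}$. Except in Section~\ref{sec:mb}, we use the Maker-Maker convention, with Alice as first player and Bob as second player. It is convenient to play on until the board is full; the winner is still the player who completed a line first.

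A \emph{lane} is a maximal sequence of consecutive columns in some direction of $\{-1,0,1\}^d\setminus\{0\}$, and a \emph{track} consists of $k$ consecutive columns of a lane. A line that is not vertical lies over a track, and is either \emph{horizontal} or \emph{slanted}. The two \emph{halves} of a sequence of consecutive columns are formed by its columns in odd and in even positions.

We write $p_c=(c,1)$ and $q_c=(c,2)$. The player who claims $p_c$ \emph{enters} $c$. The \emph{load} of a column is its number of claimed cells. A column is \emph{odd} or \emph{even} according to its number of \emph{free} cells. A cell is \emph{high} if its level has the parity of $h$, and \emph{low} otherwise. Thus a playable cell is high exactly when its column is odd. The high cells of a slanted line lie over one half of its track, and its low cells lie over the other.

To \emph{follow up} a move is to claim the cell directly above it at once. We say that a line is \emph{harmless} for a player if her opponent either never completes it, or does so only after she has completed a line. If all lines are harmless for her, she does not lose.

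\begin{remark}\label{rem:shadow}
If a player follows up all moves of her opponent at level $\ell-1$ over a track, then the horizontal line at level $\ell$ over this track is harmless for her. Indeed, each of his cells in that line rests on one of hers.
\end{remark}

We need two general strategies. The first is built from the follow-up and the rules \emph{claimeven} and \emph{baseinverse} of Allis~\cite{allis}. A \emph{coupling} of a position is a partition of the columns into \emph{singles} (one even column), \emph{waiting couples} (two odd columns) and \emph{exchange couples} (two columns with the same load). If the opponent is to move, the associated \emph{response strategy} is the following.
\begin{itemize}[nosep]
\item Answer the first move in an exchange couple in its other column. From then on, regard these two columns as a waiting couple if they are odd, and as singles if they are even.
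\item If the opponent fills a column of a waiting couple, play in its other column. From then on, regard both as singles.
\item Follow up every other move.
\end{itemize}

\begin{lemma}\label{lem:response}
The response strategy claims one of the two playable cells of each non-full exchange couple, all free high cells of each single, and all free low cells of one column of each waiting couple. This includes the singles and waiting couples created during play.
\end{lemma}

\begin{proof}
Each answer is legal and leaves a coupling. The opponent is therefore offered only low cells in singles, and only high cells in waiting couples. In a waiting couple, take the column that he fills.
\end{proof}

The second strategy is also available to the player who does not have the last move. A column is \emph{guarded} for a player if it is odd or full, and her opponent owns none of its low cells above level $1$. A \emph{tower} is a column that is guarded at the end of the game. A \emph{spare move} is a move that the rest of her strategy leaves her free to choose.

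\begin{lemma}\label{lem:tower}
Suppose that a player designates disjoint pairs of guarded columns. Suppose that, from then on, she follows up every move of her opponent below level $h$ in a paired column, and that all her other moves in paired columns are spare moves. Then she can choose her spare moves so that every pair contains a tower. Whenever low cells are playable, any of them may be chosen.
\end{lemma}

\begin{proof}
She \emph{abandons} a paired column when she makes a spare move in it. Other paired columns remain guarded, so it suffices never to abandon both columns of a pair. Call a non-full column \emph{critical} if its partner is abandoned. She maintains that there is at most one critical column, and none if she has the last move of the game.

Claiming a low cell abandons no new column, since guarded columns are odd or full. Suppose that no low cell is playable, so that all non-full columns are odd. Their number is then odd if she has the last move, and even otherwise. Call a pair \emph{intact} if neither of its columns is full or abandoned. If some non-full column is neither critical nor in an intact pair, she plays there. That column is unpaired, or already abandoned, or has a full partner that is not abandoned, so no critical column is created. Otherwise, the number of critical columns has the same parity as the number of non-full columns. By the invariant, she does not have the last move and no column is critical. She plays in an intact pair, which creates one critical column.
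\end{proof}

\subsection{Exposition of the results}

Our main result is the following classification. It places no restriction on the side lengths.

\begin{theorem}\label{thm:main}
Let $d\geq 1$ and $k\geq\max(72,\,8\cdot 3^d)$. Connect-$k$ on the initially empty board $[w_1]\times\dots\times[w_d]\times[h]$ is a second player win if $h$ is even and at least two of the $w_i$ are at least $k$. In all other cases it is a draw.
\end{theorem}

In Section~\ref{sec:mb}, we solve the planar Maker-Breaker game for $k\geq5$, which answers the question of~\cite{popo} for these values of $k$. Section~\ref{sec:odd} treats odd heights, where towers are available from the start. Section~\ref{sec:planar} treats planar boards of even height. There Alice cannot in general stop Bob from making a line, so she has to make sure that she would finish one first. Section~\ref{sec:space} shows that a second horizontal direction gives Bob enough forcing moves to win. Table~\ref{tab:results} lists the bounds, and Theorem~\ref{thm:main} follows from its last five rows.

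\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|l|l|}
\hline
boards & range of $k$ & outcome & reference\\
\hline
planar, Maker-Breaker & $k\geq5$ & Maker wins iff she moves last, & Th.~\ref{thm:mb}\\
 & & $w_1\geq k$ and $h\geq2$ & \\
\hline
planar, $h$ odd & $k\geq8$ & draw & Th.~\ref{thm:odd}\\
planar, $h$ even & $k\geq72$ & draw & Th.~\ref{thm:planar}\\
\hline
$d\geq2$, $h$ odd & $k\geq8\cdot3^d$ & draw & Th.~\ref{thm:odd}\\
$d\geq2$, $h$ even, at most one $w_i\geq k$ & $k\geq72$ & draw & Cor.~\ref{cor:thin}\\
$d\geq2$, $h$ even, at least two $w_i\geq k$ & $k\geq8\cdot3^d$ & second player wins & Th.~\ref{thm:space}\\
\hline
\end{tabular}
\caption{The outcome of Connect-$k$ from the empty board.}
\label{tab:results}
\end{table}

\section{Planar boards in the Maker-Breaker convention}\label{sec:mb}

\begin{theorem}\label{thm:mb}
Let $k\geq5$, and let either player start. Maker wins Maker-Breaker Connect-$k$ on the $w\times h$ board if and only if she has the last move, $w\geq k$ and $h\geq2$.
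\end{theorem}

\begin{proof}
The ``if'' direction is due to Bagan et al.~\cite{popo}. Since Maker has the last move, she always finds an odd column. She plays in one, claiming a top cell whenever she can. Breaker is never offered a top cell, so Maker gets the whole top level.

If $w<k$, all lines are vertical and Breaker follows up whenever possible. If $h=1$, he pairs adjacent cells. It remains to show that he wins when he has the last move. He uses a response strategy, which follows up all moves at levels $2,\dots,h-1$ and so blocks the vertical lines. Below, we only form couples that lie inside the board.

\emph{Case 1: $h$ is even.} Maker starts. The sets $\{4i+1,4i+2\}$ are exchange couples and the other columns are singles. Any five consecutive columns contain an exchange couple and two adjacent singles. By Lemma~\ref{lem:response}, the couple blocks the odd levels, and the singles block the even levels and the slanted lines.

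\emph{Case 2: $h$ is odd.} If $w$ is odd, Breaker starts by entering column $w$, which becomes a single. Maker is now to move. The sets $\{4i+1,4i+2\}$ are exchange couples and the sets $\{4i+3,4i+4\}$ are waiting couples. Any five consecutive columns contain a couple of each kind. The waiting couple blocks the even levels. The exchange couple blocks level $1$ and then turns into two singles, which block the other odd levels. Among the five lowest cells of a slanted line, there is a high cell in a column congruent to $1$ or $2$ modulo $4$. Breaker gets it unless it is at level $1$. In that case, the cell of the line at level $5$ is in a column with the same residue, and he gets that one.
\end{proof}

The bound on $k$ is optimal, since Maker wins Connect-4 as first player on the $7\times6$ board~\cite{allis,allen}.

\section{Boards of odd height}\label{sec:odd}

For $d\geq2$, we select columns with Hall's theorem, as Hales and Jewett~\cite{hj} did for pairings.

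\begin{lemma}\label{lem:hall}
Consider finitely many lists, each with at least $3\Delta$ elements, such that every element is in at most $\Delta$ lists. Then one can select three elements from each list so that no element is selected twice.
\end{lemma}

\begin{proof}
Any $t$ lists contain at least $3t$ distinct elements. Apply Hall's theorem to three copies of each list.
\end{proof}

Let $\delta=(3^d-1)/2$ be the number of directions in the base, and let $m=3\delta+4$. Cut each lane into consecutive \emph{segments} of $2m$ columns, discarding the remainder. Each column is in at most $\delta$ segments. If $d\geq2$ and $k\geq8\cdot3^d$, then $k-2\geq 6\cdot 3^d+9=4m-1$, so any $k-2$ consecutive columns of a lane contain a segment.

\begin{theorem}\label{thm:odd}
Let $h$ be odd. Connect-$k$ is a draw if $d=1$ and $k\geq8$, and also if $d\geq2$ and $k\geq8\cdot3^d$.
\end{theorem}

\begin{proof}
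We choose disjoint pairs of columns, called \emph{base pairs} and \emph{tower pairs}, so that every track contains a base pair and each half of every track contains a tower pair. For $d=1$, take the base pairs $\{6i+1,6i+2\}$ and the tower pairs $\{6i+3,6i+5\}$ and $\{6i+4,6i+6\}$ that lie inside the board. For $d\geq2$, select three columns in each half of each segment by Lemma~\ref{lem:hall}. Two of them form a tower pair, and the two columns left over in a segment form a base pair.

Either player can now play as follows. If the opponent enters a column of a base pair whose other column is empty, she enters the latter. She follows up all other moves below level $h$. Her remaining moves are spare moves, chosen by Lemma~\ref{lem:tower} for the tower pairs. The lemma applies because empty columns are odd, hence guarded.

The base pairs block level $1$. All low cells are above level $1$, so the towers block level $2$ and the slanted lines. She follows up all moves at levels $2,\dots,h-1$. This blocks the vertical lines, and makes the remaining horizontal lines harmless by Remark~\ref{rem:shadow}. Hence each player can avoid losing.
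\end{proof}

\section{Planar boards of even height}\label{sec:planar}

\begin{theorem}\label{thm:planar}
If $k\geq72$ and $h$ is even, then Connect-$k$ on the $w\times h$ board is a draw for every $w$.
\end{theorem}

Bob has the last move, so he avoids losing by Theorem~\ref{thm:mb}. We give a strategy for Alice.

The low levels are now the odd ones, and empty columns are not guarded. To obtain guarded columns in a region that Bob is filling, Alice must sometimes let him enter a column $c$ without following up. He may then claim $q_c$ too, and Remark~\ref{rem:shadow} no longer protects level $2$. She can afford this if she already blocks all horizontal lines through $q_c$. The main idea is that she can also afford it if she owns $q_{c-2}$, $p_{c+k-1}$ and $p_{c+k}$. A horizontal line of Bob through $q_c$ must then cover the columns $c+1,\dots,c+k-2$. If it rests on Alice's cells there, she has already completed $p_{c+1},\dots,p_{c+k}$.

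\subsection{The strategy}

\textbf{Layout.} Let $P=k-20\geq52$. The \emph{offset} of a column $c$ is the residue of $c-1$ modulo $P$. We assign roles by offset:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$0,\dots,3$ & $\{4,6\},\ \{7,9\},\ \{10,12\},\ \{13,15\}$ & $16,\dots,19$ & $20,\dots,24$\\
\hline
left reserve & four trigger pairs & right reserve & footing\\
\hline
\end{tabular}
\end{center}
Twenty consecutive columns with offsets $0,\dots,19$ form a \emph{block}. We only use the blocks and footings that lie entirely inside the board. Any $k-1=P+19$ consecutive columns contain a block and a footing.

A trigger pair consists of a \emph{left trigger} and a \emph{right trigger}, each being the \emph{mate} of the other. A right trigger $c$ has two \emph{outposts} $u=c+k-1$ and $v=c+k$, and \emph{its reserve} is the right reserve of its block. Symmetrically, a left trigger has outposts $u=c-k+1$ and $v=c-k$, and uses the left reserve. Outposts may lie outside the board. Their offsets are in $[25,35]$ for right triggers and in $[P-16,P-6]$ for left triggers. As $P-16\geq36$, different triggers have disjoint outposts, and no outpost is in a block or a footing.

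\textbf{Walls.} Alice will sometimes \emph{link} two columns $i,j$ whose cells $q_i,q_j$ are both playable. Linked pairs will be disjoint, and Rule~1 below gives her one of these two cells. A \emph{wall} is a linked pair, or a singleton $\{i\}$ such that Alice owns $q_i$ or $i\notin[w]$. A column is \emph{enclosed} if every interval of $k$ consecutive integers containing it contains a wall. Walls are permanent, and Bob never completes a line at level $2$ through an enclosed column. We will repeatedly use the following criterion:
\begin{equation}\label{eq:enc}
\text{$c$ is enclosed if some walls $W,W'$ satisfy } \max W\leq c\leq\min W' \text{ and } \max W'-\min W\leq k.
\end{equation}
Indeed, an interval of length $k$ containing $c$ contains $W$ if it starts at or before $\min W$, and contains $W'$ otherwise.

\textbf{Rules.} Alice starts with a spare move, and then answers each move of Bob by the first rule that applies. The rules may declare a trigger \emph{pending} or \emph{failed}.
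\begin{enumerate}[label=\textbf{\arabic*.}]
\item If Bob claims $q_i$, where $\{i,j\}$ is linked and $q_j$ is free, she claims $q_j$.
\item Let $c$ be a pending trigger with outposts $u,v$.
 \begin{enumerate}[label=(\alph*),nosep]
 \item If Bob claims $q_v$, she claims $p_u$.
 \item If Bob claims $q_c$, she claims $p_u$ and links $\{u,v\}$, and $c$ fails.
 \item If Bob claims $p_u$, she claims $q_c$ and links $\{u,v\}$, and $c$ fails.
 \end{enumerate}
\item Suppose that Bob enters a column $c$ of a footing in which Alice has entered no column. If the footing has an empty column $b$ such that $c$ would be enclosed after linking $\{b,c\}$, she enters $b$ and links $\{b,c\}$.
\item If Bob enters an enclosed trigger or an enclosed reserve column, she makes a spare move.
\item Suppose that Bob enters a trigger $c$ whose mate is a wall, and let $u,v$ be the outposts of $c$.
 \begin{enumerate}[label=(\alph*),nosep]
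 \item If $\{u\}$ or $\{v\}$ is a wall, or if Alice has entered all four columns of the reserve of $c$, she claims $q_c$, and $c$ fails.
 \item Otherwise, if $u$ and $v$ are both empty, she enters $v$, and $c$ becomes pending.
 \item Otherwise, she enters whichever of $u,v$ is empty, or makes a spare move if neither is.
 \end{enumerate}
\item In all other cases she follows up, or makes a spare move if Bob has played at level $h$.
\end{enumerate}

For a spare move, she claims the cell $p_u$ of a pending trigger if there is one, and otherwise any playable low cell. If no low cell is playable, she follows Lemma~\ref{lem:tower}, for pairs specified in Lemma~\ref{lem:blocks} below. A trigger stops being pending when Rule~2 is applied to it, when Alice claims its cell $p_u$ as a spare move, or when it becomes enclosed.

While $c$ is pending, no rule concerning another column touches $c$, $u$ or $v$. Hence $q_c$, $p_u$ and $q_v$ remain playable, and Rule~2 is legal. Before $c$ is entered, any entry of Bob in one of its outposts is followed up, which makes that outpost a wall. Consequently, Alice owns both $p_u$ and $p_v$ after Rule~5(c).

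\subsection{The two lowest levels}

\begin{lemma}\label{lem:level1}
Alice enters a column of every footing.
\end{lemma}

\begin{proof}
Otherwise Bob enters all five columns, and each becomes a wall by Rule~6. Let $s$ and $c$ be the first and second of the three middle columns that he enters, say with $s<c$. Let $e$ be the rightmost column of the footing, and consider the moment when he enters $c$. If $e$ is empty, then Rule~3 applies with $b=e$, by~\eqref{eq:enc}. If not, $\{e\}$ is a wall, so $c$ is already enclosed and Rule~3 applies with the third middle column as $b$. Both cases are contradictions.
\end{proof}

\begin{lemma}\label{lem:level2}
Every horizontal line at level $2$ is harmless for Alice.
\end{lemma}

\begin{proof}
Suppose that Bob completes such a line over a track $I$. Then $I$ never contains a wall or an enclosed column. If Alice entered all columns of $I$, she completed a line first. So suppose that Bob entered some $c\in I$. Rules~5(a) and~6 would have made $c$ a wall, and after Rule~2(c), 3 or~4 the entered column is enclosed. Hence \emph{every column of $I$ entered by Bob is a trigger that was answered by Rule~5(b) or~5(c)}.

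By symmetry, let $c$ be a right trigger, with outposts $u,v$. Its mate $c-2$ is a wall, so $I$ contains $J=[c+1,c+k-2]$. Suppose that Bob entered some $c'\in J$. Then $c'$ is a trigger of another pair, and its mate is a wall. The three consecutive columns spanned by that pair avoid both $c$ and $u=c+k-1$, so they lie in $J$. This puts a wall in $I$, which is impossible. Thus Alice entered all columns of $J$, necessarily before Bob finished his line. It remains to show that she also claimed $p_u$ and $p_v$ in time, since she then completed $p_{c+1},\dots,p_{c+k}$ first.

After Rule~5(c), she owns both cells before $q_c$ is claimed. After Rule~5(b), she owns $p_v$ and $c$ is pending. This state cannot end by enclosure or by Rule~2(c). If it ends by a spare move or by Rule~2(a), she again claims $p_u$ before $q_c$ is claimed. Suppose that it ends by Rule~2(b). Since Rule~5(a) did not apply, some column $r$ of the reserve of $c$ had not been entered by Alice when $c$ became pending. As $r\in J$, Bob never enters $r$. Alice enters reserve columns only by spare moves, and these go to outposts while a trigger is pending. So $r$ is still empty when Bob claims $q_c$, and his line is unfinished when she answers with $p_u$.
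\end{proof}

\subsection{The towers}

\begin{lemma}\label{lem:blocks}
Alice can choose her spare moves so that every block contains a tower of odd index and a tower of even index.
\end{lemma}

\begin{proof}
Call a trigger or reserve column \emph{lost} if it is a failed trigger, or if Bob enters it and Alice answers by Rule~6. Call it \emph{good} if it is never lost. In this proof, the parity of a column means that of its index.

\emph{Claim 1: Every trigger pair contains a good trigger or a failed trigger.}

If neither trigger fails and both are lost, then Bob enters both and Alice answers by Rule~6 each time. But the first becomes a wall, so Rule~4 or~5 applies to the second, a contradiction.

\emph{Claim 2: In each block and for each parity, the right reserve has at least as many good columns of that parity as there are failed right triggers of that parity. The same holds on the left.}

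There are two right triggers and two right reserve columns of each parity. So the claim holds if Alice enters the whole right reserve. Assume that she does not, and let $c$ be the first right trigger of the block to fail. After this failure, its outposts contain a wall $W'\subseteq\{c+k-1,c+k\}$. Just before the failure, $c$ was not enclosed although $\{c-2\}$ was a wall, so the block contained no wall to the right of $c$.

No other right trigger $c'$ of the block fails. If $c'<c$, then $c'<c-2$, so from now on $c'$ is enclosed whenever its mate is a wall. It is therefore not pending, and Rule~5 will not be applied to it. If $c'>c$, then its mate $c'-2>c$ is not yet a wall, so Rule~5 has not been applied to $c'$. Once $\{c'-2\}$ is a wall, it encloses $c'$ together with $W'$, and Rule~4 takes priority over Rule~5.

A lost reserve column is a wall, so no right reserve column is lost before $c$ fails. Suppose that one of them, $r$, is lost later. The right reserve columns to its left are then enclosed by $\{c-2\}$ and $\{r\}$, and those to its right by $\{r\}$ and $W'$. By Rule~4, none of them is lost afterwards. Hence the right reserve has a good column of each parity. This proves Claim~2.

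A block has two trigger pairs of each parity. By the two claims, it has at least two good columns of each parity.

Consider the first time that Alice needs a spare move and no low cell is playable. Until then, a good column is guarded from the round in which it is entered: it is odd after that round, Alice follows up all further moves of Bob in it below level $h$ by Rule~6, and her spare moves avoid odd columns. If this time never comes, all good columns are towers. If it does come, then no column is empty and no trigger is pending, so Alice knows which columns are good. She pairs two good columns of each parity in each block, and applies Lemma~\ref{lem:tower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
We check that all lines are harmless for Alice. The horizontal lines at levels $1$ and $2$ are covered by Lemmas~\ref{lem:level1} and~\ref{lem:level2}, and those at level $3$ are blocked by towers. She follows up all moves at levels $3,\dots,h-1$. This blocks the vertical lines, and covers the higher horizontal lines by Remark~\ref{rem:shadow}. Finally, remove the lowest cell of a slanted line. The remaining $k-1$ cells are above level $1$, and their columns contain a block. The low cells among them occupy all columns of one index parity, so one of them lies in a tower and belongs to Alice.
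\end{proof}

\begin{corollary}\label{cor:thin}
Let $d\geq1$, $k\geq72$ and $h$ be even. If at most one $w_i$ is at least $k$, then Connect-$k$ is a draw.
\end{corollary}

\begin{proof}
The game is a disjoint union of planar games. Bob uses the coupling of Theorem~\ref{thm:mb} in each of them. Alice uses the layout and the rules above in each of them, and chooses her spare moves over the whole union. Neither Lemma~\ref{lem:tower} nor the priority given to pending triggers depends on where the columns are, so the proofs are unchanged.
\end{proof}

\section{Boards of even height in higher dimensions}\label{sec:space}

\begin{theorem}\label{thm:space}
Let $d\geq2$, $k\geq8\cdot3^d$ and $h$ be even. If at least two of the $w_i$ are at least $k$, then Bob wins Connect-$k$.
\end{theorem}

Bob enters the columns of a track one after another. Alice cannot follow up each time, or he completes a line at level $1$. When she fails to do so in a column $c$, he claims $q_c$. He then wins by zugzwang at level $2$, on a suitably chosen track through $c$.

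\subsection{A winning criterion}

\begin{lemma}\label{lem:trap}
Let $h$ be even and $k\geq5$. Consider a position in which Alice is to move, has completed no line, and owns no cell at an even level greater than $2$. Bob wins if there is a coupling, whose exchange couples have load $0$ or $2$, with the following properties.
\begin{enumerate}[label=(T\arabic*),nosep]
\item In some track $T$, each column $c$ is an empty single or has $q_c$ owned by Bob.
\item Every track contains a column entered by Bob or an exchange couple of load $0$.
\item Every track contains a single $c$ such that Alice does not own $q_c$.
\item Every track over which Alice owns a cell at level $2$ contains an exchange couple.
\item Any $k-2$ consecutive columns of a track contain two singles at odd distance along the track.
\end{enumerate}
\end{lemma}

\begin{proof}
Bob uses the response strategy. By (T1) and Lemma~\ref{lem:response}, he completes the line at level $2$ over $T$. So it suffices to show that all lines are harmless for him. Note that he follows up every future move of Alice at an even level below $h$.

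Level $1$ is blocked by (T2), and the even levels by (T3). Consider a horizontal line at an odd level $\ell\geq3$. If its track contains an exchange couple, Bob gets a cell of the line by Lemma~\ref{lem:response}. Otherwise, by (T4), Alice owns no cell at an even level over this track so far, and Remark~\ref{rem:shadow} applies. The $k-2$ highest cells of a slanted line are above level $2$. By (T5), one of them is a high cell of a single, so Bob owns it or will get it. Finally, a vertical line contains a cell at an even level greater than $2$ together with the cell above it, and Alice cannot get both.
\end{proof}

We will build couplings as follows. We take some sequences of consecutive columns, and give each of their halves a list of columns of load $0$ or $2$. We select three columns from each list by Lemma~\ref{lem:hall}. In each sequence, one selected column from each half is kept as a single. Among the other four, two have the same load, and they become an exchange couple. We say that the sequences have been \emph{equipped}. All columns that are not explicitly coupled are singles.

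\subsection{The general case}

Assume $w_1,w_2\geq k$, and let $x$ be the column of Alice's first move. In this subsection we exclude one case: $k$ is odd, the base is a $k\times k$ square (all other sides have length $1$), and $x$ is its centre.

A lane $M$ is \emph{suitable} for a column $c\in M$ if $x\notin M$ and either $|M|=k$, or $|M|>k$ and $c$ is not an end of $M$.

\begin{lemma}\label{lem:attack}
There is a lane $L$ avoiding $x$ whose first $k$ columns can be numbered $a_1,\dots,a_k$ so that $a_k$ is the first column of $L$, each of $a_1,\dots,a_{k-1}$ has two suitable lanes, and each of $a_2,\dots,a_{k-2}$ has two suitable lanes other than $L$.
\end{lemma}

\begin{proof}
It suffices that the columns in positions $2,\dots,k$ of $L$ all have two suitable lanes, and that all but at most two of them have two suitable lanes other than $L$. We work in a plane of the base parallel to the first two axes.

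Suppose that, in some such plane, a diagonal lane starting at a corner avoids $x$. Take it as $L$, say $L=\{(1,1),(2,2),\dots\}$. For $2\leq i\leq k$, the lane $L$ and the two axis-parallel lanes through $(i,i)$ are suitable, except for one that contains $x$. This exception occurs for at most two values of $i$.

Otherwise the base is an $n\times n$ square with $n$ odd, $x=(t,t)$ is its centre, and $n>k$. Take $L=\{(1,2),(2,3),\dots\}$. If $n\geq k+2$, the same argument applies. Let $n=k+1$. The columns $(t-1,t)$ and $(t,t+1)$ each lose one axis-parallel lane to $x$, but their antidiagonal lanes have length $k$ and are suitable. The column $(k,k+1)$ has two suitable lanes, namely $L$ and the lane parallel to the first axis. For the other columns in positions $2,\dots,k$, both axis-parallel lanes are suitable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space} in the general case]
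Bob enters $a_1,a_2,\dots$ in this order, as long as Alice follows up. Once he has entered $a_{k-1}$, she must enter $a_k$. She completes no line in this phase: she has at most $k$ cells, all at levels at most $3$, and if she has $k$ then they are not on a common level. So we may assume that, for some $j\leq k-1$, she answers the entry in $c=a_j$ in a column $y\neq c$, where $y=a_k$ if $j=k-1$. Bob claims $q_c$.

At most one lane through $c$ contains $y$. By Lemma~\ref{lem:attack}, $c$ has a suitable lane $M$ avoiding $y$, with $M\neq L$ if $j\geq2$. All columns of $M\setminus\{c\}$ are empty. Choose a track $T\subseteq M$ containing $c$, such that $T=M$ or $c$ is not an end of $T$. We build a coupling in three steps.
\begin{itemize}
\item If $y\neq x$, then $x$ and $y$ are the only odd columns, and they form a waiting couple. If $y=x$, all columns are even.
\item In $M$, moving away from $T$ on each side, we alternate an exchange couple of adjacent columns with two singles, starting with a couple. A leftover column is a single.
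\item We equip all segments of the lanes other than $M$. For a segment not contained in $L$, the lists omit $x$, $y$ and the columns of $L\cup M$. For a segment of $L$, they omit $c$, $y$ and the columns in positions $k+1$ and $k+2$ of $L$. Each half loses at most four of its $3\delta+4$ columns, so Lemma~\ref{lem:hall} applies with $\Delta=\delta$.
\end{itemize}

We check the conditions of Lemma~\ref{lem:trap}. Clearly (T1) holds. Consider a track contained in $M$. If it avoids $c$, then it has at least two columns outside $T$, by the choice of $T$, and hence contains one of the couples of $M$. This gives (T2). Conditions (T3) and (T5) are immediate for this track, and (T4) is vacuous.

Now consider any other track. Any $k-2$ consecutive columns of it contain an equipped segment, which gives (T4) and (T5). The couple of that segment is either empty or made of columns $a_i$ entered by Bob, which gives (T2). If the track is not in $L$, or starts after position $k+1$ of $L$, then the two selected singles are empty, which gives (T3). A track starting in position $1$ or $2$ of $L$ contains the single $c$. A track starting in one of the positions $3,\dots,k+1$ of $L$ contains positions $k+1$ and $k+2$, and one of these is not $y$, so it is an empty single. Thus (T3) holds in all cases, and Bob wins.
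\end{proof}

\subsection{The square base of odd side $k$}

In the remaining case, Alice's first move blocks both diagonals of the base at level $1$. Bob must attack parallel to a side, where most columns lie on only one other track.

\begin{proof}[Proof of Theorem~\ref{thm:space} in the remaining case]
Here $k\geq73$. The tracks are the two diagonals and the lanes parallel to the two axes, which we call \emph{rows} and \emph{files}. Let $z$ be the centre. Bob follows up in $z$ until Alice enters another column, which we now call $x$. By symmetry, $x$ is not in the file of $z$.

Choose a row $A$ that avoids $x$ and $z$, and whose two columns on the diagonals are not in the file of $x$. Call these two columns $a_1,a_2$, in such a way that the diagonal through $a_2$ avoids $x$. Number the other columns of $A$ so that $a_k$ is in the file of $x$ and $a_{k-1}$ is not in the file of $z$. Let $F_i$ be the file of $a_i$.

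Bob enters $a_1,a_2,\dots$ as before, with one change. After he enters $a_j$ with $3\leq j\leq k-2$, he follows up for as long as Alice enters columns of $F_j$; if she then claims $q_{a_j}$, he goes on to $a_{j+1}$. Alice completes no line in this phase. Indeed, such a line could only be at level $1$, and every track contains an empty column or a column entered by Bob (for a row, look at $F_1$ and $F_2$). So we may assume that, for some $j\leq k-1$, she makes some other move, in a column $y\neq c=a_j$, where $y=a_k$ if $j=k-1$. Bob claims $q_c$.

If $j=1$, let $T$ be one of $F_1$ and $A$ that avoids $y$. If $j=2$, let $T$ be one of $F_2$ and the diagonal through $a_2$ that avoids $y$. If $j\geq3$, let $T=F_j$. Each column of $T$ is empty or has its cell at level $2$ owned by Bob. We build a coupling as follows.
\begin{itemize}
\item If $y\neq x$, the only odd columns are $x$ and $y$, and they form a waiting couple.
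\item If $j\geq3$, we discard one of the files $F_1,F_2,F_{k-1},F_k$. We discard $F_{k-1}$ if $j=k-1$, and otherwise we make sure that the other three avoid $y$. Outside $A$, the three remaining files are empty, except possibly for $x$. Call them $G_0,G_1,G_2$. In each row other than $A$, with index $r$ say, the two columns in the files $G_i$ with $i\not\equiv r\pmod3$ form an exchange couple. We number the $G_i$ so that $x$ is not used.
\item We equip the $k-4$ middle columns of every track other than $T$. The lists omit $T$, $x$, $y$, $z$ and the columns already coupled. They also omit $A$, unless the track is $A$ itself.
\end{itemize}

Every column other than $z$ is on at most three tracks, so lists of size $9$ suffice for Lemma~\ref{lem:hall}. In a file $G_i$, the columns of a half that are not used in the second step form a residue class modulo $6$ among at least $69$ consecutive rows. There are at least $11$ of them, and we omit at most two, for $A$ and for $x$. Any other half has at least $34$ columns and loses at most $8$.

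Conditions (T1), (T4) and (T5) hold by construction; note that all columns of $T$ except possibly $y$ are singles. For (T3), the tracks $A$ and $T$ contain the single $c$. In the other tracks, the selected singles lie outside $A\cup\{x\}$, where Alice owns no cell at level $2$.

It remains to check (T2), which is clear for $A$ and $T$. If $j\leq2$, all listed columns outside $A$ are empty, so (T2) holds. Let $j\geq3$. Bob has entered a column in each diagonal and in each of $F_1,\dots,F_j$. In the other files, all listed columns are empty. Each row other than $A$ contains an empty couple from the second step. Hence Lemma~\ref{lem:trap} applies, and Bob wins.
\end{proof}

Theorems~\ref{thm:odd} and~\ref{thm:space} settle the game of Avadhanam and Jena~\cite{aj} on all large cubes of a given dimension at least $3$.

\begin{corollary}
Let $d\geq2$ and $n\geq8\cdot3^d$. Connect-Tac-Toe on $[n]^{d+1}$ is a second player win if $n$ is even, and a draw if $n$ is odd.
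\end{corollary}

\section{Conclusion and future work}

For long lines, the outcome of Connect-$k$ depends only on the parity of the height and on whether lines fit in two horizontal directions. Our results leave the small values of $k$ open, including Connect-4 itself. We single out the following questions.
\begin{itemize}[nosep]
\item What is the least $k_0$ such that Connect-$k$ is a draw on every planar board for all $k\geq k_0$? We have $5\leq k_0\leq72$. By Theorem~\ref{thm:mb}, for $k\geq5$ only the player with the last move can have a winning strategy.
\item Is the outcome of Connect-4 on all sufficiently large planar boards determined by the parities of the width and the height?
\item The exponential dependence on $d$ in Theorem~\ref{thm:main} comes from Lemma~\ref{lem:hall}. Without gravity, potential methods give much better bounds than pairings~\cite{beck}. Does the classification hold for $k$ polynomial in $d$?
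\end{itemize}

\end{document}
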